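\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\newtheorem*{convthm}{Theorem \ref{thm:conv}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Sequence Model for Urysohn Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
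A field is a 1-Lipschitz map between Polish metric spaces. We give a short,
self-contained proof that each Polish space $B$ is the target of a Urysohn
field, unique up to isometry. The field is the first-coordinate map on an
explicit set of sequences with the sup metric, and one recursive formula
realizes every one-point extension of a finite or compact subset exactly. The
proof needs no Fra\"iss\'e limit, no Kat\v{e}tov tower and no successive
approximation. We also shorten the proof of the theorem of Anbouhi, Mio and
Okutan that Wasserstein distances between distance matrix distributions of
metric-measure fields converge to their $\infty$-Gromov--Wasserstein distance,
and we remove its boundedness hypothesis.
\end{abstract}

\medskip
{\em 2020 Mathematics Subject Classification:} 51F30, 54E50, 60B10.

\section{Introduction}\label{sec:intro}

A signal on a network, or a measurement on a geometric object, can be modeled
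by a 1-Lipschitz map from a metric space to a space $B$ of values. To compare
signals with different domains, it helps to have one map that contains them
all and in which any two copies of a finite signal differ by a symmetry. When
$B$ is a point, this object is the universal space of Urysohn \cite{urysohn}.
For a general Polish space $B$, it was constructed by Doucha
\cite{doucha13,doucha15}, and again by Anbouhi, Mio and Okutan \cite{amo}, who
call it the Urysohn field and make it the basis of their treatment of
functional data.

Uniqueness is a routine back-and-forth argument, so the substance of the
theorem is existence. The established proofs first build an incomplete space
by amalgamating one-point extensions, and then show that the extension property
survives completion. The purpose of this paper is to replace both stages by
formulas.

\subsection{Main Results}

{\bf Urysohn Fields.} A 1-Lipschitz map $\pi\colon U\to B$ between Polish
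spaces is a Urysohn field if every one-point extension of its restriction to a
finite set is realized in $U$ (Definition \ref{def:urysohn}). The main theorem
is \cite[Theorem 3.5]{amo}. Our proof also gives, at no extra cost, the
extension property for compact sets \cite[Lemma 4.4]{amo}.

\begin{mainthm}
For every Polish space $B$ there is a Urysohn field $\pi\colon U\to B$. It is
unique up to isometry over $B$, and it realizes all one-point extensions of
compact subsets of $U$.
\end{mainthm}

The construction starts from $B$ and adds one real coordinate at a time. We
pick a point $p^n$ of $B\times\R^{n-1}$, which carries the max metric, and
embed this space in $B\times\R^{n}$ as the graph of the distance to $p^n$:
\[
B\hookrightarrow B\times\R\hookrightarrow B\times\R^2\hookrightarrow\cdots,
\qquad x\longmapsto\bigl(x,d(x,p^n)\bigr).
\]
If the $p^n$ run through all rational points infinitely often, the completed
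union is the Urysohn field. A point with prescribed value in $B$ and prescribed
distances to a compact set is then written down coordinate by coordinate, in
formula \eqref{eq:z}. The characterization by universality and homogeneity,
the version with variable target, and the description of the
Gromov--Hausdorff distance in \cite{amo} follow formally, and we include the
deductions.

\medskip\noindent
{\bf Metric-Measure Fields.} The other principal result of \cite{amo} concerns
fields whose domains carry probability measures. It compares the laws
$\D^n_\X$ of the distances and values of $n$ independent random points. For
bounded fields, the following is \cite[Theorem 6.5]{amo}; see also
\cite{amo2}.

\begin{convthm}
For any two $mm$-fields $\X,\Y$ over $B$ and any $1\le p\le\infty$, we have, in
$[0,\infty]$,
\[
\lim_{n\to\infty}d_{W,p}(\D^n_\X,\D^n_\Y)
=d_{W,p}(\D^\infty_\X,\D^\infty_\Y)=d_{GW,\infty}(\X,\Y).
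\]
\end{convthm}

We keep the idea of \cite{amo} of matching two typical samples, but take a weak
limit of the matchings themselves. This bypasses the distances $d_{GW,q}$ for
finite $q$, their triangle inequality and their limit as $q\to\infty$. The
same lemma yields the reconstruction theorem.

\subsection{Remarks on Earlier Constructions}

Doucha \cite[Theorem 2.20]{doucha15} obtains the Urysohn field by completing a
Fra\"iss\'e limit; general theories of such limits are developed in
\cite{benyaacov,kubis}, and \cite{bgp} is a recent study of the related
universal retractions. The construction in \cite{amo} adapts the tower of
function spaces of Kat\v{e}tov \cite{katetov}. The first route requires an
amalgamation lemma and the approximation of real extensions by admissible
rational ones. The second requires the separability of a space of finitely
supported extensions at each level. In both, one must then find exact
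extensions in the completion. The classical method for this is a successive
approximation, each step of which solves a new extension problem (see
Remark \ref{rem:tower}).

In the model below, the triangle inequality, the Lipschitz condition and
completeness are inherited from the ambient sequence space, and separability
from $B\times\R^k$. Every rational tuple is used, so there is no admissibility
condition to maintain. Only the extension property needs an argument.

Several ingredients are classical. Distance functions serve as coordinates in
the embedding of Fr\'echet \cite{frechet}, and recursive constructions of the
Urysohn space go back to Urysohn and Hausdorff (see \cite{husek}). Vershik
\cite{vershik} builds its distance matrix one admissible column at a time. The
two bounds in \eqref{eq:LR} are modeled on the least and greatest distances in
a metric amalgam (cf.\ \cite[Definition 1.3]{doucha15}), the upper one being
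McShane's extension formula \cite{mcshane}. Compact homogeneity of the Urysohn
space is due to Huhunai\v{s}vili \cite{huhu}. The closest work in spirit is
that of Le\v{s}nik \cite{lesnik}, who obtains canonical extensions in the
Urysohn space. He generates formal combinations of distances, discards those
that violate the triangle inequality, and passes to a metric quotient and its
completion. To our knowledge, the model by graphs of distance functions and
formula \eqref{eq:z} are new.

\subsection{Organization}

Section \ref{sec:prelim} fixes terminology. The main theorem is proved in
Section \ref{sec:exist}, which uses no outside results. The rest of Section
\ref{sec:urysohn} and Section \ref{sec:gh} draw its consequences. Section
\ref{sec:adm}, on metric-measure fields, is independent of these, and Section
\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:prelim}

A {\em Polish space} is a complete separable metric space. A {\em $B$-field} is
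a 1-Lipschitz map $\pi\colon X\to B$ between Polish spaces. We assume
$B\neq\emptyset$, the other case being trivial. A map $\psi$ from a subset of
one $B$-field $\pi$ to another $B$-field $\pi'$ is {\em over $B$} if
$\pi'\circ\psi=\pi$ on its domain. A {\em matching} is a bijective isometry
over $B$ between subsets of two $B$-fields. An {\em automorphism} of $\pi$ is a
matching of $X$ with itself.

A {\em one-point extension} of $A\subseteq X$ is a metric space
$A^*=A\sqcup\{a^*\}$ extending $A$, together with a 1-Lipschitz map
$\phi\colon A^*\to B$ extending $\pi|_A$. It is determined by $b=\phi(a^*)$ and
$f=d(a^*,\cdot)|_A$, which satisfy
\begin{equation}\label{eq:K}
|f(a)-f(c)|\le d(a,c)\le f(a)+f(c),\qquad d_B(b,\pi(a))\le f(a)
\qquad(a,c\in A).
\end{equation}
A point $z\in X$ {\em realizes} the extension if $\pi(z)=b$ and $d(z,a)=f(a)$
for all $a\in A$.

\begin{definition}\label{def:urysohn}
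A $B$-field $\pi\colon U\to B$ is a {\em Urysohn field} if every one-point
extension of every finite subset of $U$, the empty set included, is realized in
$U$. If $B$ is a point, $U$ is called a {\em Urysohn space}.
\end{definition}

\section{Urysohn Fields}\label{sec:urysohn}

\subsection{Existence and Uniqueness}\label{sec:exist}

Consider the sequences $x=(x_0,x_1,x_2,\dots)$ with $x_0\in B$ and
$x_n\in\R$ for $n\ge1$. Put
\[
\pi(x)=x_0,\qquad
d_n(x,y)=\max\{d_B(x_0,y_0),|x_1-y_1|,\dots,|x_n-y_n|\},\qquad
d=\sup_n d_n .
\]
Then $d$ is a complete metric, with the value $\infty$ allowed, and $\pi$ is
1-Lipschitz.

Let $B_0\subseteq B$ be countable and dense. List the tuples in
$\bigcup_{k\ge0}B_0\times\Q^k$, each infinitely often, so that the $n$th tuple
has fewer than $n$ rational entries ($n\geq1$). Long tuples can always be
delayed by inserting tuples with $k=0$. For each $m$, continue the $m$th tuple
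to an infinite sequence $p^m$ by filling every missing coordinate according to
the rule
\begin{equation}\label{eq:rule}
x_n=d_{n-1}(x,p^n).
\end{equation}
The right-hand side involves only coordinates of index less than $n$, so this
defines all the $p^m$ simultaneously, by induction on $n$.

\begin{definition}
Let $X_k$ be the set of sequences that satisfy \eqref{eq:rule} for all $n>k$,
and let $U$ be the closure of the increasing union $\bigcup_{k\ge0}X_k$.
\end{definition}

\begin{lemma}\label{lem:model}\
\begin{enumerate}[\rm (i)]
\item On $X_k$ we have $d=d_k$. The space $U$ is Polish, and each of its points
is the limit of a subsequence of $(p^n)$.
\item If $x\in X_k$ and $n>k$, then $x_n=d(x,p^n)$.
\item $x_n-d(x,p^n)\to0$ as $n\to\infty$, uniformly for $x$ in any compact
subset of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x,y\in X_k$ and $n>k$, the rule gives $|x_n-y_n|\le d_{n-1}(x,y)$, so
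$d=d_k$ on $X_k$. Thus $X_k$ is an isometric copy of $B\times\R^k$, in which
$B_0\times\Q^k$ is dense, and (i) follows. In (ii), both $x$ and $p^n$ lie in
$X_{n-1}$, where $d=d_{n-1}$. For (iii), given $\eps>0$, a compact subset of
$U$ lies in the $\eps$-neighborhood of some $X_k$. There
$|x_n-d(x,p^n)|\le2\eps$ for all $n>k$, by (ii).
\end{proof}

\begin{proposition}\label{prop:ext}
The field $\pi\colon U\to B$ realizes every one-point extension of every
compact set $A\subseteq U$.
\end{proposition}

\begin{proof}
Let the extension be given by $f$ and $b$. If $A$ is empty, take the point of
$X_0$ with first coordinate $b$. Otherwise, for $n\ge1$ put
\begin{equation}\label{eq:LR}
L_n=\max_{c\in A}|f(c)-c_n|,\qquad R_n=\min_{c\in A}\,(f(c)+c_n),
\end{equation}
and define a sequence $z$ by
\begin{equation}\label{eq:z}
z_0=b,\qquad z_n=\min\bigl\{R_n,\ \max\{L_n,\ d_{n-1}(z,p^n)\}\bigr\}.
\end{equation}
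In words, $z$ follows the rule \eqref{eq:rule}, cut off from below by $L_n$ and
then from above by $R_n$. In particular, $\min\{L_n,R_n\}\le z_n\le R_n$.

\medskip\noindent
{\bf Step 1:} $d(z,a)=f(a)$ for all $a\in A$.
For $c\in A$ we have $a_n-c_n\le d(a,c)\le f(a)+f(c)$, so
$R_n\ge a_n-f(a)$. Taking $c=a$ in \eqref{eq:LR} gives $L_n\ge a_n-f(a)$ and
$R_n\le a_n+f(a)$. Hence $|z_n-a_n|\le f(a)$ for all $n\geq1$. Since also
$d_B(b,a_0)\le f(a)$, we get $d(z,a)\le f(a)$.

Now let $n\to\infty$ along a subsequence with $p^n\to a$. By Lemma
\ref{lem:model}(iii), $c_n\to d(c,a)$ uniformly for $c\in A$. So $a_n\to0$ and,
by \eqref{eq:K},
\[
L_n\to\max_{c\in A}|f(c)-d(c,a)|=f(a),\qquad
R_n\to\min_{c\in A}\,(f(c)+d(c,a))=f(a).
\]
Therefore $z_n-a_n\to f(a)$ along this subsequence, and $d(z,a)=f(a)$.

\medskip\noindent
{\bf Step 2:} $z\in U$.
Let $\eps>0$. Choose $k$ such that every $a\in A$ satisfies
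$d(a,X_k)<\eps$ and $d_k(z,a)>f(a)-\eps$. This is possible by compactness:
these conditions are open in $a$, hold for large $k$, and persist as $k$ grows.
Let $w$ be the point of $X_k$ that agrees with $z$ in the coordinates
$0,\dots,k$. We show that $d(z,w)\le3\eps$.

Given $a\in A$, pick $a'\in X_k$ with $d(a,a')<\eps$. Then
$d(w,a')=d_k(z,a')$ is within $2\eps$ of $f(a)$. For $n>k$, Lemma
\ref{lem:model}(ii) and the triangle inequality for $w,a',p^n$ give
\[
|d(w,a')-a'_n|\le w_n\le d(w,a')+a'_n .
\]
Replacing $d(w,a')$ by $f(a)$ and $a'_n$ by $a_n$ costs at most $3\eps$. As $a$
is arbitrary,
\[
L_n\le w_n+3\eps\quad\text{and}\quad R_n\ge w_n-3\eps\qquad(n>k).
\]
We have $d_k(z,w)=0$. Suppose that $n>k$ and $d_{n-1}(z,w)\le3\eps$. Then
$t=d_{n-1}(z,p^n)$ is within $3\eps$ of $d_{n-1}(w,p^n)=w_n$, so
\[
w_n-3\eps\le\min\{R_n,t\}\le z_n\le\max\{L_n,t\}\le w_n+3\eps .
\]
Thus $d_n(z,w)\le3\eps$, and by induction $d(z,w)\le3\eps$. Since $\eps$ is
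arbitrary and $U$ is closed, $z\in U$.
\end{proof}

\begin{theorem}[Existence and Uniqueness]\label{thm:main}
For every Polish space $B$ there is a Urysohn field $\pi\colon U\to B$. It is
unique up to isometry over $B$, and it realizes all one-point extensions of
compact subsets of $U$.
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop:ext}, only uniqueness remains. We use the
standard back-and-forth argument. Let $\pi\colon U\to B$ and
$\pi'\colon U'\to B$ be Urysohn fields, and let $\psi\colon A\to A'$ be a
matching between finite subsets of $U$ and $U'$. For $x\in U\setminus A$, the
map $\psi$ turns $A\cup\{x\}$ into a one-point extension of $A'$. Realizing it
in $U'$ extends $\psi$ to $x$. Symmetrically, any point of $U'$ can be added to
the range of $\psi$. Start with the empty matching, and alternately add the
terms of a dense sequence in $U$ and of a dense sequence in $U'$. The union is
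a matching between dense subsets. By completeness it extends to a bijective
isometry $U\to U'$, which is over $B$ by continuity.
\end{proof}

\begin{remark}\label{rem:tower}
The passage to the completion is a real issue in the tower construction. The
proof of \cite[Theorem 3.5]{amo} takes approximate realizations $x^\eps$ of an
extension $f$ and asserts that they are Cauchy. The estimate used there is
valid for points added at the same level of the tower. For points added at
different levels, the distance is instead close to $2\min f$. That proof
therefore needs a further successive approximation, of the kind used for
\cite[Lemma 4.4]{amo}. In our model, Step 2 takes its place.
\end{remark}

\subsection{Universality and Homogeneity}

A $B$-field is {\em universal} if every $B$-field embeds in it isometrically
over $B$. A Polish space is universal if this holds with $B$ a point.

\begin{corollary}[{\cite[Theorem 3.10, Proposition 4.5]{amo}}]\label{cor:char}
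A $B$-field is Urysohn if and only if it is universal and every matching
between its finite subsets extends to an automorphism. Every matching between
compact subsets of two Urysohn $B$-fields extends to a matching of the whole
fields.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the back-and-forth argument may start from any
matching between compact sets. Its forward half, applied to a dense sequence in
an arbitrary $B$-field, gives universality. For the converse, embed a one-point
extension $A^*$ of a finite set $A$ by an isometry $\imath$ over $B$, and
extend $\imath|_A$ to an automorphism $g$. Then $g^{-1}(\imath(a^*))$ realizes
the extension.
\end{proof}

\subsection{Variable Target}

A {\em double matching} of a field $\pi\colon U\to B$ is a pair of bijective
isometries $\psi\colon A\to A'$ and $\theta\colon Z\to Z'$, between subsets of
$U$ and of $B$ respectively, with $\pi(A)\subseteq Z$ and
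$\pi\psi=\theta\pi|_A$. It is a {\em double automorphism} if $A=A'=U$ and
$Z=Z'=B$. A field with the following equivalent properties is called an
{\em ultimate Urysohn field}.

\begin{corollary}[{\cite[Theorem 3.14]{amo}}]\label{cor:ult}
For a field $\pi\colon U\to B$, the following are equivalent.
\begin{enumerate}[\rm (i)]
\item Let $A\subseteq U$ and $Z\subseteq B$ be finite with $\pi(A)\subseteq Z$,
let $A^*$ and $Z^*$ be metric extensions by one point, and let
$\phi\colon A^*\to Z^*$ be a 1-Lipschitz extension of $\pi|_A$. Then there are
isometric embeddings $\imath\colon A^*\to U$ and $\jmath\colon Z^*\to B$,
fixing $A$ and $Z$ pointwise, with $\pi\imath=\jmath\phi$.
\item $B$ is a Urysohn space and $\pi$ is a Urysohn $B$-field.
\item $B$ is a universal space, $\pi$ is a universal $B$-field, and every
double matching between finite sets extends to a double automorphism.
\end{enumerate}
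Such a field exists and is unique up to isometries of its domain and target.
In it, double matchings between compact sets also extend to double
automorphisms.
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii). Taking $A=\emptyset$ shows that $B$ is Urysohn. To realize
an extension $\phi\colon A^*\to B$, take $Z=\phi(A^*)$ and any $Z^*$.

(ii)$\Rightarrow$(iii). Universality follows from Corollary \ref{cor:char}. If
$(\psi,\theta)$ is a double matching between compact sets, the same corollary
extends $\theta$ to a bijective isometry $h$ of $B$. Then $\psi$ is a matching
from the Urysohn field $h\pi$ to $\pi$, so it extends to a bijective isometry
$g$ of $U$ with $\pi g=h\pi$.

(iii)$\Rightarrow$(i). Choose isometric embeddings $\jmath\colon Z^*\to B$ and
then $\imath\colon A^*\to U$ with $\pi\imath=\jmath\phi$. Extend
$(\imath|_A,\jmath|_Z)$ to a double automorphism $(g,h)$, and use
$g^{-1}\imath$ and $h^{-1}\jmath$.

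Existence and uniqueness follow from (ii) by applying Theorem \ref{thm:main}
twice, first over a point and then over the Urysohn space.
\end{proof}

\section{The Gromov--Hausdorff Distance}\label{sec:gh}

In this section a {\em compact field} has a nonempty compact domain, and its
target is taken to be its image. An embedding of fields is a pair of isometric
embeddings, of domains and of targets, that commutes with the fields. It is an
isomorphism if both are onto. The distance $d_{GH}$ between two compact fields
is the infimum of the Hausdorff distance $d_H$ between their domains, over all
embeddings in a common compact field.

\begin{corollary}[{\cite[Theorem 4.11]{amo}}]
Let $\pi\colon U\to B$ be an ultimate Urysohn field, and let $G$ be its group
of double automorphisms. Then $K\mapsto\pi|_K$ induces a bijection from the
$G$-orbits of nonempty compact subsets of $U$ to the isomorphism classes of
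compact fields, and
\[
d_{GH}(\pi|_K,\pi|_{K'})=\inf_{g\in G}d_H(K,gK').
\]
\end{corollary}

\begin{proof}
By Corollary \ref{cor:ult}, every compact field embeds in $\pi$, and any two
embeddings differ by an element of $G$. This gives the bijection. The field
$\pi|_{K\cup gK'}$ shows that $d_{GH}\le d_H(K,gK')$. Conversely, embed in
$\pi$ a compact field that contains copies of $\pi|_K$ and $\pi|_{K'}$. The
copies become $g_1K$ and $g_2K'$ with $g_1,g_2\in G$, and their Hausdorff
distance is $d_H(K,g_1^{-1}g_2K')$.
\end{proof}

\section{Metric-Measure Fields and Distance Matrices}\label{sec:adm}

An {\em $mm$-field} $\X$ over $B$ is a $B$-field $\pi_X\colon X\to B$ with a
Borel probability measure $\mu_X$ on $X$. For $1\le n\le\infty$, let
$F^n_\X(x)=((d_X(x_i,x_j))_{i,j},(\pi_X(x_i))_i)$ for $x\in X^n$, and let
$\D^n_\X=(F^n_\X)_*\mu_X^{\otimes n}$. This is a Borel measure on
$\R^{n\times n}\times B^n$ with the product topology. The Wasserstein distance
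$d_{W,p}$ between two such measures is the infimum, over their couplings, of
the $L^p$ norm of
\[
\rho_n\bigl((r,b),(r',b')\bigr)
=\max\Bigl\{\tfrac12\sup_{i,j}|r_{ij}-r'_{ij}|,\ \sup_i d_B(b_i,b'_i)\Bigr\}.
\]
Given two $mm$-fields $\X$ and $\Y$, define a continuous function on
$(X\times Y)^2$ by
\[
\Gamma\bigl((x,y),(x',y')\bigr)
=\max\bigl\{\tfrac12|d_X(x,x')-d_Y(y,y')|,\ d_B(\pi_X(x),\pi_Y(y))\bigr\}.
\]
The Gromov--Wasserstein distance $d_{GW,\infty}(\X,\Y)$ of \cite{amo} is the
infimum, over couplings $P$ of $\mu_X$ and $\mu_Y$, of the supremum of $\Gamma$
on $(\supp P)^2$. Directly from the definitions,
\begin{equation}\label{eq:rho}
\rho_n\bigl(F^n_\X(x),F^n_\Y(y)\bigr)
=\sup_{i,j}\Gamma\bigl((x_i,y_i),(x_j,y_j)\bigr).
\end{equation}

We use the following textbook facts about Borel probability measures on Polish
spaces \cite{billingsley,dudley}. Such measures are inner regular by compact
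sets, and their weak convergence is induced by a metric, which we denote by
$\beta$. The empirical measures of an i.i.d.\ sample converge weakly to its law
almost surely (Varadarajan). A family is relatively compact if and only if it
is tight (Prokhorov). If $P_m\to P$ weakly, then
$P_m\otimes P_m\to P\otimes P$ weakly, and $P(C)\ge\limsup P_m(C)$ for closed
sets $C$.

\begin{lemma}\label{lem:limit}
Let $0\le r<\infty$ and $\delta>0$. Suppose that for each finite $n$ some
coupling $Q_n$ of $\D^n_\X$ and $\D^n_\Y$ satisfies
$Q_n(\rho_n\le r)\ge\delta$. Then there is a coupling $P$ of $\mu_X$ and
$\mu_Y$ with $\Gamma\le r$ on $(\supp P)^2$.
\end{lemma}

\begin{proof}
Fix $m\ge1$. For large $n$, Varadarajan's theorem and inner regularity give a
compact set $K\subseteq X^n$ with $\mu_X^{\otimes n}(K)>1-\delta/2$, all of
whose elements have empirical measure within $\beta$-distance $1/m$ of $\mu_X$.
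Choose $K'\subseteq Y^n$ likewise. The compact set
$F^n_\X(K)\times F^n_\Y(K')$ has $Q_n$-measure greater than $1-\delta$, so it
meets $\{\rho_n\le r\}$. Take $x\in K$ and $y\in K'$ witnessing this, and put
$P_m=\frac1n\sum_i\delta_{(x_i,y_i)}$. By \eqref{eq:rho},
$(P_m\otimes P_m)(\Gamma\le r)=1$.

The marginals of $P_m$ converge to $\mu_X$ and $\mu_Y$. They are therefore
tight, and so is $(P_m)$. Any subsequential limit $P$ is a coupling of $\mu_X$
and $\mu_Y$. The closed set $\{\Gamma\le r\}$ has full $P\otimes P$-measure, so
it contains $(\supp P)^2$.
\end{proof}

\begin{theorem}\label{thm:conv}
For any two $mm$-fields $\X,\Y$ over $B$ and any $1\le p\le\infty$, we have, in
$[0,\infty]$,
\[
\lim_{n\to\infty}d_{W,p}(\D^n_\X,\D^n_\Y)
=d_{W,p}(\D^\infty_\X,\D^\infty_\Y)=d_{GW,\infty}(\X,\Y).
\]
\end{theorem}

\begin{proof}
Write $W^n_p=d_{W,p}(\D^n_\X,\D^n_\Y)$. For finite $n$,
\[
W^n_1\le W^n_p\le W^{n+1}_p\le W^\infty_p\le d_{GW,\infty}(\X,\Y).
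\]
The first inequality compares $L^p$ norms, and the next two come from
discarding coordinates. For the last, take any coupling $P$ of $\mu_X$ and
$\mu_Y$, push $P^{\otimes\infty}$ forward by $(F^\infty_\X,F^\infty_\Y)$, and
apply \eqref{eq:rho}.

It remains to bound $d_{GW,\infty}$ by $s=\sup_{n<\infty}W^n_1$, which we may
assume finite. Let $s<t<r$, and choose couplings $Q_n$ with
$\int\rho_n\,dQ_n\le t$. Markov's inequality gives
$Q_n(\rho_n\le r)\ge1-t/r>0$, so $d_{GW,\infty}(\X,\Y)\le r$ by Lemma
\ref{lem:limit}. Let $r\downarrow s$.
\end{proof}

The next statement is the field version of Gromov's reconstruction theorem
\cite{gromov}.

\begin{corollary}[{\cite[Theorem 6.3]{amo}}]
Let $\mu_X$ and $\mu_Y$ have full support. Then $\D^\infty_\X=\D^\infty_\Y$ if
and only if there is a measure-preserving bijective isometry $X\to Y$ over $B$.
\end{corollary}

\begin{proof}
Such an isometry clearly makes the laws equal. If the laws are equal, apply
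Lemma \ref{lem:limit} to the diagonal couplings with $r=0$. Then $\supp P$ is
the graph of a matching. Its domain and range are dense, because the measures
have full support, so it extends to a bijective isometry $\psi\colon X\to Y$
over $B$. Since $P$ is concentrated on the graph of $\psi$, we have
$\psi_*\mu_X=\mu_Y$.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

The Urysohn field over $B$ is the completed union of the spaces $B\times\R^k$,
each placed in the next as the graph of a distance function. Its extension
property reduces to one observation: cutting off the defining recursion at the
bounds \eqref{eq:LR} produces the prescribed distances and does not increase
errors. Taking $B$ to be a point gives a construction of the classical Urysohn
space, together with its compact homogeneity. The model depends on a list of
rational tuples, and its symmetries are not visible in the coordinates. They
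still come from the back-and-forth argument.

\begin{thebibliography}{99}

\bibitem{amo}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em Universal mappings and
analysis of functional data on geometric domains}, arXiv:2208.04782 (2022).

\bibitem{amo2}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em On metrics for analysis of
functional data on geometric domains}, arXiv:2309.10907 (2023).

\bibitem{bgp}
{\sc J.~B\k{a}k, J.~Garbuli\'nska-W\k{e}grzyn, and M.~Pop{\l}awski},
{\em Topological size of the set of universal and ultrahomogeneous retractions
on the Urysohn space}, arXiv:2604.05813 (2026).

\bibitem{benyaacov}
{\sc I.~Ben Yaacov}, {\em Fra\"iss\'e limits of metric structures},
J. Symbolic Logic, 80 (2015), pp.~100--115.

\bibitem{billingsley}
{\sc P.~Billingsley}, {\em Convergence of Probability Measures}, 2nd ed.,
Wiley, 1999.

\bibitem{doucha13}
{\sc M.~Doucha}, {\em Universal and ultrahomogeneous Polish metric structures},
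arXiv:1305.0501 (2013).

\bibitem{doucha15}
{\sc M.~Doucha}, {\em Universal and homogeneous structures on the Urysohn and
Gurarij spaces}, arXiv:1503.05204 (2015).

\bibitem{dudley}
{\sc R.~M. Dudley}, {\em Real Analysis and Probability}, Cambridge University
Press, 2002.

\bibitem{frechet}
{\sc M.~Fr\'echet}, {\em Les dimensions d'un ensemble abstrait}, Math. Ann.,
68 (1910), pp.~145--168.

\bibitem{gromov}
{\sc M.~Gromov}, {\em Metric Structures for Riemannian and Non-Riemannian
Spaces}, Birkh\"auser, 1999.

\bibitem{huhu}
{\sc G.~E. Huhunai\v{s}vili}, {\em On a property of Uryson's universal metric
space}, Dokl. Akad. Nauk SSSR, 101 (1955), pp.~607--610.

\bibitem{husek}
{\sc M.~Hu\v{s}ek}, {\em Urysohn universal space, its development and
Hausdorff's approach}, Topology Appl., 155 (2008), pp.~1493--1501.

\bibitem{katetov}
{\sc M.~Kat\v{e}tov}, {\em On universal metric spaces}, in General Topology and
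Its Relations to Modern Analysis and Algebra VI (Prague, 1986), Heldermann,
1988, pp.~323--330.

\bibitem{kubis}
{\sc W.~Kubi\'s}, {\em Metric-enriched categories and approximate Fra\"iss\'e
limits}, arXiv:1210.6506 (2012).

\bibitem{lesnik}
{\sc D.~Le\v{s}nik}, {\em Continuity and algebraic structure of the Urysohn
space}, arXiv:1201.2077 (2012).

\bibitem{mcshane}
{\sc E.~J. McShane}, {\em Extension of range of functions}, Bull. Amer. Math.
Soc., 40 (1934), pp.~837--842.

\bibitem{urysohn}
{\sc P.~Urysohn}, {\em Sur un espace m\'etrique universel}, Bull. Sci. Math.,
51 (1927), pp.~43--64, 74--90.

\bibitem{vershik}
{\sc A.~M. Vershik}, {\em Random and universal metric spaces}, in Dynamics and
Randomness II, Springer, 2004, pp.~199--228.

\end{thebibliography}

\end{document}
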